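# Energy Harvesting Transmission Under Temperature Constraints with Any Number of Bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We maximize the offline throughput of an energy harvesting transmitter with a peak temperature limit. The transmitter pays a processing cost while it is on, is heated by the energy it harvests, and leaks energy at a rate that is linear or strictly convex in its temperature. Earlier work treats these effects separately and, under processing cost, allows two transmission bursts. We allow any number $K$. For multiple energy arrivals, some optimal policy either has constant on-power or repeats a single thermal cycle between the first and last pauses of each epoch. For a single arrival without harvesting heat, we solve the non-convex problem globally: for every $K$, it reduces to a convex minimization in two variables. If the leakage is also linear, we determine when finitely many bursts attain the unrestricted optimum, and otherwise find the limit of $K$ times the loss. With linear leakage and arbitrary arrivals, $K$ bursts achieve at least a fraction $K/(K+bD)$ of the unrestricted optimum, where $b$ is the cooling rate and $D$ the deadline.**

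## I. INTRODUCTION

A wireless sensor warms up while it transmits and cools down while it is silent. Heat limits the power that the sensor can sustain and increases the energy that it leaks. If the circuitry also draws a fixed power whenever it is on, short and strong bursts save energy, but they overheat the device. A good schedule must therefore decide when to pause, how far to cool, and how to shape each burst.

Our starting point is the paper of Baknina, Ozel and Ulukus [1], which extends the thermal model of [2]. It studies three separate problems: linear temperature dependent leakage, processing cost, and heating caused by harvesting. For processing cost, [1] observes that many on and off intervals may be needed, but treats one energy arrival and two bursts. The resulting non-convex problem is handled by a search over the switching times. The later work [3] studies slotted models without processing cost. When temperature is ignored, the bursty transmission caused by processing cost is well understood [4]–[6].

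We first put all three effects into one problem, with multiple arrivals, at most $K$ bursts, and linear or strictly convex (for instance, exponential) leakage. We show that, apart from a constant power case, all pauses within an epoch run between the same two temperatures (Theorem 1).

Next, we consider a single arrival without harvesting heat. This contains the processing cost problem of [1] as the case of two bursts and no leakage. Our main result is that the problem has no duality gap for any $K$ (Theorem 2). Two multipliers, found by convex minimization, give the throughput and the power law, and they replace the search over switching times.

Finally, for linear leakage, we ask how many bursts are needed. In the setting of Theorem 2, we obtain a complete classification (Theorem 3). For the general problem, we obtain a guarantee that does not depend on the number of arrivals (Theorem 4). We do not claim zero duality gap with several arrivals or with harvesting heat.

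Several ideas below have precedents. Processor speed scaling under the same cooling law is studied in [7], and alternation between heating and cooling phases in [8], [9]. The two switching temperatures are analogous to the critical speeds in train control with finitely many phases [10], [11]. Approximation of chattering controls by finitely many switchings is studied in [12], [13]. Our proofs use the time change of Dubovitskii and Milyutin [14] and a verification function in the style of Krotov [15].

## II. MODEL AND PROBLEM FORMULATION

Energy $E_i$ arrives at time $s_i$, where $0=s_0<\dots<s_N<s_{N+1}=D$. Epoch $i$ is the interval from $s_i$ to $s_{i+1}$. A policy consists of:

- intakes $A_i\in[0,E_i]$, stored in an unlimited battery;
- an on-set $O$, with indicator $w$, made of at most $K$ intervals called *bursts*;
- an integrable power $p\ge0$ that vanishes outside $O$.

The rate is $r(p)=\log(1+p)$; we drop the usual factor $1/2$.

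As in [1], the temperature obeys $T'=ap-b(T-T_e)$ with $a,b>0$, starts from $T_e$, and must not exceed $T_c>T_e$. Put $x=(T-T_e)/a$ and $X=(T_c-T_e)/a$. The intake $A_i$ raises $x$ by $\eta_iA_i$, where $\eta_i\ge0$. Thus

$$x(t)=\sum_{s_i\le t}\eta_iA_ie^{-b(t-s_i)}+\int_0^te^{-b(t-s)}p(s)\,ds. \tag{1}$$

Energy leaks at rate $L(x)$. Throughout, $L$ is $C^2$ and non-decreasing, $L(0)=0$, and $L$ is either linear or strictly convex. The processing power is $\epsilon\ge0$. If $\epsilon=0$, staying on is free and we take $K=1$.

The general problem is

$$\begin{aligned}V_K=\max\ &\int_0^Dr(p)\,dt\\ \text{s.t. }&\int_0^{s_{i+1}}\big(p+\epsilon w+L(x)\big)dt\le\sum_{j\le i}A_j,\quad 0\le i\le N,\\ &x(t)\le X,\quad t\in[0,D].\end{aligned} \tag{2}$$

The three problems of [1] are special cases of (2).

The single arrival problem without harvesting heat has $N=0$, $\eta_0=0$ and $A_0=E>0$:

$$V_K=\max\int_0^Dr(p)\,dt\quad\text{s.t.}\quad\int_0^D\big(p+\epsilon w+L(x)\big)dt\le E,\quad x\le X. \tag{3}$$

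In both problems, $V_\infty=\sup_KV_K$ is the unrestricted optimum. When $L(x)=\ell x$ and $\epsilon>0$, we put $c=1+\ell/b$. We then write $p_e$ for the unique maximizer of $r(p)/(cp+\epsilon)$ and $\lambda_e$ for the maximum.

## III. MULTIPLE ENERGY ARRIVALS: PROBLEM IN (2)

### A. Characterization of the Optimal Solution

We call a policy *reduced* if it has two properties. First, no burst begins or ends with an interval of zero power. Second, if the $i$th energy constraint is tight and nothing is transmitted before $s_{i+1}$, then $A_0=\dots=A_i=0$. We discard such initial epochs, so that every tight energy constraint is preceded by some transmission.

**Lemma 1** *There is a reduced optimal policy.*

**Proof:** Take a maximizing sequence whose intakes and burst endpoints converge. The rates $u_n=r(p_n)$ satisfy $u_n^2\le p_n$, so a subsequence converges weakly in $L^2$ to some $u\ge0$ that vanishes outside the limiting on-set. The throughput is linear in $u$. With $p=e^u-1$, the quantities $x(t)$ and $\int_0^t(p+L(x))$ are convex in $(u,A)$ and lower semicontinuous by Fatou's lemma. They are therefore weakly lower semicontinuous, and the limit is feasible and optimal.

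Now trim the bursts. Then take the largest $i$, if any, for which the energy constraint is tight with no earlier transmission, and set $A_0=\dots=A_i=0$. The battery is still empty at $s_{i+1}$ and the temperature is no higher, so the policy remains optimal. ■

For multipliers $\lambda\ge0$ and $\mu$, define

$$g(p)=r(p)-\lambda(p+\epsilon),\qquad \nu(x)=\mu+\lambda L(x),\qquad \Delta(x)=\nu(x)-g(bx).$$

For $\gamma>-\lambda$, let $S(\gamma)=\max_{p\ge0}[g(p)-\gamma p]$. The maximizer is $\hat p(\gamma)=\big(\frac1{\lambda+\gamma}-1\big)^+$, and $S'=-\hat p$. In the next lemma, the two sides of an arrival instant count as different points, so that $x$ is continuous.

**Lemma 2** *For a reduced optimal policy there are numbers $\lambda_0\ge\dots\ge\lambda_{N+1}=0$, real numbers $\mu_i$, and a finite measure $\beta\ge0$ on $\{x=X\}$ with the following properties. First, $\lambda_i=\lambda_{i+1}$ unless the $i$th energy constraint is tight. Second, let $\lambda(s)=\lambda_i$ in epoch $i$, and let*

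$$\gamma(t)=\int_{[t,D]}e^{-b(s-t)}\big(d\beta(s)+\lambda(s)L'(x(s))\,ds\big). \tag{4}$$

*Then, almost everywhere in epoch $i$ and with $(\lambda,\mu)=(\lambda_i,\mu_i)$,*

$$p=\hat p(\gamma)\quad\text{on }O, \tag{5}$$

$$wS(\gamma)+\gamma bx=\nu(x), \tag{6}$$

*where the first term is absent outside $O$. Third, $A_i=E_i$ if $\lambda_i>\eta_i\gamma(s_i)$ and $A_i=0$ if $\lambda_i<\eta_i\gamma(s_i)$, with $s_i$ taken in epoch $i$.*

**Proof:** We perturb the power, the intakes and the clock. A direction is a triple $(\delta p,\delta A,\delta v)$ such that $p+\delta p$ is an admissible power on $O$, the intakes $A+\delta A$ are admissible, and $\delta v$ is bounded with zero mean on each epoch. The directions form a convex set.

For small $\theta>0$, use the intakes $A+\theta\delta A$ and run the pair $(w,p+\theta\delta p)$ on the clock $dt=(1+\theta\delta v(s))ds$. This preserves the epochs and the number of bursts. As a function of $s$, the new temperature is $x+\theta\delta x+O(\theta^2)$ uniformly, where

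$$\delta x'=-b\,\delta x+\delta p+(p-bx)\delta v$$

and $\delta x$ jumps by $\eta_i\delta A_i$ at $s_i$.

Let $J$ be the throughput, and let $F_i$ be the left side minus the right side of the $i$th energy constraint. The variations $\delta J$, $\delta F_i$ and $\delta x$ are linear in the direction. By optimality, no direction has $\delta J>0$, $\delta F_i<0$ for all tight $i$, and $\delta x<0$ on the compact set $\{x=X\}$. The separation and Riesz theorems give non-negative $\kappa,\kappa_i,\beta$, not all zero, such that

$$\kappa\,\delta J-\sum_{i\text{ tight}}\kappa_i\,\delta F_i-\int\delta x\,d\beta\le0$$

for all directions. For small $\zeta>0$, the direction $(-p,-\zeta A,0)$ strictly relaxes every tight constraint. Hence $\kappa>0$, and we take $\kappa=1$.

Put $\lambda_i=\sum_{j\ge i}\kappa_j$, with $\kappa_j=0$ for slack constraints. By Fubini's theorem, the inequality becomes

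$$\int_O(r'(p)-\lambda-\gamma)\delta p+\sum_i(\lambda_i-\eta_i\gamma(s_i))\delta A_i+\int H\,\delta v\le0,$$

where $H=r(p)-\lambda(p+\epsilon w+L(x))-\gamma(p-bx)$. Varying $\delta p$ gives (5), and varying $\delta A$ gives the intake rule. Varying $\delta v$ shows that $H$ equals a constant $\mu_i$ on epoch $i$, which is (6). ■

We now fix an epoch and drop its index. A burst means the part of a burst that lies in this epoch. By (4), $\gamma$ is non-negative, has one-sided limits, and can jump only downward. Wherever $x<X$, it is continuous and

$$\gamma'=b\gamma-\lambda L'(x). \tag{7}$$

On $O$ we have $S(\gamma)\le\nu(X)$, so $\lambda+\gamma$ is bounded away from zero there. Hence (5) and (6) also hold for one-sided limits.

Suppose $x(t)=X$ at an interior point of a burst. Feasibility gives $p(t^-)\ge bX\ge p(t^+)$, while (5) gives $p(t^+)\ge p(t^-)$. Thus $p=bX$ at such a point, and $p$ and $\gamma$ are continuous inside every burst. Also, (6) shows that $\Delta(x)\ge0$ at every temperature visited by a burst, with equality when $p=bx$.

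**Lemma 3** *Suppose $\Delta\ge0$ on $[0,X]$. Inside a burst with non-constant temperature, $x'$ can vanish only where $x=X$.*

**Proof:** The policy is reduced, so $x>0$ inside a burst. Suppose $x'=0$ at a level $\xi\in(0,X)$. Then $p=b\xi$, $\gamma=g'(b\xi)$ and $\Delta(\xi)=0$. Since $\xi$ minimizes $\Delta$, we get $0=\Delta'(\xi)=\lambda L'(\xi)-b\gamma$. Thus $(x,\gamma)$ is at an equilibrium of the locally Lipschitz system formed by (7) and $x'=\hat p(\gamma)-bx$. By uniqueness, it stays there throughout the burst, a contradiction. ■

We next express the power as a function of the temperature. If $\Delta(x)\ge0$, define $\omega\in(0,1]$, $P(x)$ and $U(x)$ by

$$\omega-1-\log\omega=\Delta(x),\qquad P(x)=\frac{1+bx}{\omega}-1,\qquad U(x)=g'(P(x)). \tag{8}$$

In terms of the Lambert function, $\omega=-W_0(-e^{-1-\Delta(x)})$. Equivalently, $P(x)$ is the unique root $P\ge bx$ of $g(P)-g'(P)(P-bx)=\nu(x)$. By strict concavity of $g$,

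$$g(p)-\nu(x)\le U(x)(p-bx)\quad\text{for all }p\ge0, \tag{9}$$

with equality exactly at $p=P(x)$. Hence

$$U(x)=\sup_{p>bx}\frac{g(p)-\nu(x)}{p-bx}. \tag{10}$$

By (5) and (6), the optimal policy has $p=P(x)$ and $\gamma=U(x)$ whenever $p\ge bx>0$.

### B. Thermal Cycles

A *pause* is the silent interval between two consecutive bursts of the same epoch.

**Lemma 4** *If the epoch contains a pause, then $\lambda>0$ and $S$ has a unique zero $\gamma^*$. Put $p^*=\hat p(\gamma^*)$ and $f(x)=\gamma^*bx-\nu(x)$. For a pause that cools from $y$ to $z$:*

1. *$f(z)=0$, and $\gamma=\gamma^*$ when transmission resumes.*
2. *If $y<X$, then $f(y)=0$, and $\gamma=\gamma^*$ when transmission stops.*
3. *If $y=X$, then $p^*\ge bX$ and $f(X)\ge0$. If $f(X)=0$, the left limit of $\gamma$ at the stop is $\gamma^*$.*

**Proof:** Since $z<X$, $\gamma$ is continuous at the restart. Comparing (6) on the two sides gives $S(\gamma)=0$. If $\lambda=0$, this means $\gamma\ge1$. Then (7) keeps $\gamma\ge1$, and so $p=0$, at the beginning of the next burst. This is impossible in a reduced policy.

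A pause requires $K\ge2$, so $\epsilon>0$ and hence $\lambda\epsilon>0$. The function $S$ decreases strictly from $+\infty$ to $-\lambda\epsilon$ and is constant afterwards, so its zero is unique. Now (6) gives 1), and the same argument gives 2).

For 3), let $\gamma^-\ge\gamma^+$ be the one-sided limits at the stop. By (6),

$$S(\gamma^-)+\gamma^-bX=\gamma^+bX=\nu(X).$$

Thus $S(\gamma^-)\le0$ and $\gamma^-\ge\gamma^*$. Since $x\le X$ before the stop, $\hat p(\gamma^-)\ge bX$. It follows that $p^*\ge bX$ and that $S(\gamma)+\gamma bX$ decreases strictly on $[\gamma^*,\gamma^-]$. Hence $\nu(X)\le\gamma^*bX$, with equality only if $\gamma^-=\gamma^*$. ■

**Theorem 1** *Consider a reduced optimal policy for (2) and an epoch that contains a pause.*

*(a) If $f\equiv0$ on $[0,X]$, then $L$ is linear, $(\lambda,\mu)=(\lambda_e,0)$, and $p=p_e$ in all bursts of the epoch.*

*(b) Otherwise, there are levels $0<z<y\le X$ such that every pause of the epoch cools from $y$ to $z$. Every burst between two pauses rises from $z$ to $y$ with power $p=P(x)$. It then ends, except that it may first hold the temperature at $X$ if $y=X$ and $P(X)=bX$. The holding times can be made equal without loss, which makes these bursts identical.*

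**Proof:** (a) Here $L(x)=\ell x$, $\mu=0$ and $\gamma^*=\lambda\ell/b$. The equation $S(\gamma^*)=0$ reads $\max_p[r(p)-\lambda(cp+\epsilon)]=0$, so $\lambda=\lambda_e$ and $p^*=p_e$.

Every burst adjoins a pause, and by Lemma 4, $\gamma-\gamma^*$ vanishes at that end. Where $x<X$, we have $(\gamma-\gamma^*)'=b(\gamma-\gamma^*)$. At interior points with $x=X$, we have $\gamma=g'(bX)$. If there are such points, continuity from the end adjoining the pause forces $g'(bX)=\gamma^*$. In either case $\gamma=\gamma^*$ throughout the burst.

(b) The function $f$ is strictly concave, or affine and non-zero. By Lemma 4, a pause from $y$ to $z$ has $f>0$ on $(z,y)$ and $f<0$ on $[0,X]\setminus[z,y]$. Hence $z$ and $y$ are the same for all pauses. Since $g(p)\le\gamma^*p$ for all $p$,

$$\Delta\ge-f>0\quad\text{on }[0,X]\setminus[z,y]. \tag{11}$$

A burst between two pauses visits all of $[z,y]$, so $\Delta\ge0$ there too, and Lemma 3 applies. If $y<X$, then $\Delta(X)>0$ and the burst never touches $X$, so its temperature increases strictly. If $y=X$, the temperature increases strictly until it reaches $X$. It cannot then leave $X$, because it would have to turn around below $X$ in order to end at $X$.

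Thus $p\ge bx$, and so $p=P(x)$. All ascents have the same profile and last $\int_z^y dx/(P(x)-bx)$. Moving holding time between these bursts changes neither the throughput, nor the energy used in the epoch, nor its final temperature. ■

For linear leakage, case (b) has $y=X$ and $\Gamma:=\gamma^*-\lambda\ell/b=f'/b>0$. Measuring $t$ from the restart, (7) gives along each ascent

$$\gamma=\frac{\lambda\ell}b+\Gamma e^{bt},\qquad p=\frac1{c\lambda+\Gamma e^{bt}}-1,\qquad\text{with }\mu=\Gamma bz. \tag{12}$$

## IV. SINGLE ENERGY ARRIVAL: PROBLEM IN (3)

In (3), a final silence can be moved to the beginning, where it costs no energy. It therefore suffices to consider *aligned* policies, namely reduced policies whose last burst ends at $D$.

### A. An Upper Bound

Let $\Lambda$ be the set of $(\lambda,\mu)\in[0,\infty)^2$ for which $\Delta\ge0$ on $[0,X]$. On $\Lambda$, define

$$\Phi=\int_0^X\Big(U(x)-\frac{\nu(x)}{bx}\Big)^+dx,\qquad \Psi_K=\lambda E+\mu D+\int_0^XU(x)^+dx+(K-1)\Phi. \tag{13}$$

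The set $\Lambda$ is closed and convex. By (8) and (10), $U(x)$, $\Phi$ and $\Psi_K$ are continuous and convex in $(\lambda,\mu)$.

We call $B=\{x\in(0,X]:U(x)>\nu(x)/(bx)\}$ the *band*. Rearranging (10) shows that $B=\{G>0\}$, where

$$G(x)=\sup_{p\ge bx}\frac{bx}{p}\,g(p)-\nu(x)=\sup_{0<v\le1}v\,g\Big(\frac{bx}v\Big)-\nu(x). \tag{14}$$

The function $G$ is concave, so $B$ is an interval. Taking $p=P(x)$ shows that $U(x)\ge\nu(x)/(bx)$ implies $G(x)\ge0$. Hence, if $B$ is non-empty, $U<\nu/(bx)$ outside its closure.

**Lemma 5** *Let $(\lambda,\mu)\in\Lambda$. A feasible aligned policy, with pauses from $y_j$ to $z_j$, has throughput at most $\Psi_K(\lambda,\mu)$. Equality holds if and only if:*

*(i) $p=P(x)$ almost everywhere on $O$;*

*(ii) all energy is used if $\lambda>0$, and there is no initial silence if $\mu>0$;*

*(iii) $\int_0^{x(D)}U\,dx=\int_0^XU^+dx$;*

*(iv) $\sum_j\int_{z_j}^{y_j}\big(U-\frac{\nu}{bx}\big)dx=(K-1)\Phi$.*

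**Proof:** The throughput is at most $\lambda E+\mu D+\int_0^D(wg(p)-\nu(x))dt$. During the initial silence, the integrand is $-\mu\le0$. During a burst, it is at most $U(x)x'$ by (9). During a pause, it equals $\frac{\nu(x)}{bx}x'$. The integral is therefore at most

$$\int_0^{x(D)}U\,dx+\sum_j\int_{z_j}^{y_j}\Big(U-\frac{\nu}{bx}\Big)dx.$$

The sum has at most $K-1$ terms, each at most $\Phi$. Conditions (i)–(iv) say that every inequality used is tight. ■

### B. Optimal Policy

To show that the bound is attained, we need two variations that Lemma 2 does not cover.

**Lemma 6** *The multipliers of an aligned optimal policy satisfy $\mu\ge0$. If the policy has fewer than $K$ bursts, then $U(\xi)\le\nu(\xi)/(b\xi)$ at every level $\xi>0$ that a burst crosses with $p>b\xi$.*

**Proof:** Choose a short piece of a burst on which $p>bx>0$. Let $I$ be its temperature range, chosen to avoid $\xi$. Write $m(x)=1/(p-bx)$ on $I$, and let $\psi(x)=bx+\epsilon+L(x)$. The duration, energy and throughput of the piece are

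$$\int_Im\,dx,\qquad\int_I(1+m\psi)\,dx,\qquad\int_Im\,r(bx+1/m)\,dx.$$

By (5) and (6), the derivative of the last integrand with respect to $m$ is

$$r(p)-r'(p)(p-bx)=\mu+\lambda\psi(x).$$

The functions $1$ and $\psi$ are linearly independent on $I$. By perturbing $m$ in their span, we can therefore release any small time $\delta D$ and energy $\delta E$. This costs $\mu\,\delta D+\lambda\,\delta E+o(|\delta D|+|\delta E|)$ in throughput, and only shifts the rest of the trajectory in time.

Now insert a segment that starts and ends at the same temperature, respects the limits $X$ and $K$, and has duration and energy $O(\theta)$. Pay for it as above. By optimality, the segment satisfies $\int(wg(p)-\nu(x))dt\le o(\theta)$.

For an initial silence of length $\theta$, this integral is $-\mu\theta$. For a pause from $\xi$ to $\xi-\theta$ followed by a return at power $P(\xi)$, it is $\theta\big(U(\xi)-\nu(\xi)/(b\xi)\big)+o(\theta)$. Both claims follow. ■

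**Theorem 2** *For problem (3) and every $K$,*

$$V_K=\min_{(\lambda,\mu)\in\Lambda}\Psi_K(\lambda,\mu). \tag{15}$$

*Fix any minimizer. Every aligned optimal policy transmits with the power $p=P(x)$ in (8) whenever it is on. If $B$ is non-empty, the policy has exactly $K-1$ pauses, each cooling from the upper end of $B$ to its lower end. If $B$ is empty, then the policy has one burst, or $L$ is linear and $p=p_e$ on $O$.*

**Proof:** Take an aligned optimal policy and its multipliers from Lemma 2. We show that they lie in $\Lambda$ and satisfy (i)–(iv). Cases (a) and (b) refer to Theorem 1.

*Membership in $\Lambda$, and conditions (ii) and (iii).* Let $M=\max_tx(t)$. Each level in $(0,M]$ is first reached in a burst with $p\ge bx$. Hence $\Delta\ge0$ and $U=\gamma\ge0$ at that level.

If $x(D)<X$, then $\gamma(D^-)=0$, and (6) gives

$$\nu(x(D))=\max_pg(p). \tag{16}$$

Since $\nu$ is non-decreasing, we then have $\Delta\ge0$ and $U\le0$ on $[x(D),X]$. Together with Lemma 6, this proves $(\lambda,\mu)\in\Lambda$ and (iii). Condition (ii) follows from Lemma 2, since (6) reads $0=\mu$ during an initial silence.

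*Condition (i).* We must show that $p\ge bx$ on $O$. In case (a), this holds because constant on-power $p_e$, starting from $x=0$, keeps $bx<p_e$.

Otherwise, by Lemma 3, the first burst rises until it ends or reaches $X$. In case (b), we claim that $p^*\ge by$. For $y=X$, this is in Lemma 4. For $y<X$, (11) keeps the first burst below $X$, so it rises throughout and ends with power $p^*$. Thus every later burst starts upward, with $p^*>bz$.

By Lemma 3, a descent within a burst must then begin at an interior contact with $X$, so $\Delta(X)=0$. It must also last until the burst ends. No pause can follow, because $\Delta(X)=0$ and (11) force $y=X$. In the last burst, (16) would give $g(bX)=\nu(X)\ge\max g$. Then $p(D^-)=\hat p(0)=bX>bx(D)$, which contradicts the descent.

*Condition (iv).* This is trivial for $K=1$. If $K\ge2$ and there is no pause, Lemma 6 gives $U\le\nu/(bx)$ on $(0,M)$. Also $U\le0$ on $(M,X]$, so $\Phi=0$.

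If there is a pause, then $\gamma^*=\max_{p>0}g(p)/p$, attained at $p^*$. By (14), $G\le f$, with equality when $bx\le p^*$. In case (a), this gives $\Phi=0$. Moreover, $U=\gamma^*=\nu/(bx)$ at all visited levels, so both sides of (iv) vanish. In case (b), $B$ has endpoints $z$ and $y$, so each pause contributes $\Phi>0$. By Lemma 6, a policy in case (b) uses all $K$ bursts. This proves (iv), and hence (15).

Finally, fix any minimizer. Every aligned optimal policy attains equality in Lemma 5 for it. Condition (i) gives the power law, and (iv) gives the pauses when $B$ is non-empty. If $B$ is empty and $K\ge2$, then $V_{K+1}\le\Psi_{K+1}=\Psi_K=V_K$. The policy is then optimal with a burst to spare, so it cannot be in case (b). ■

The set $\Lambda$ does not depend on $E$, $D$ or $K$, and $\Psi_K$ is affine in these parameters. Hence (15) is jointly concave in $(E,D,K)$. In particular, each additional burst gains no more than the previous one. More precisely, if $\Phi_K$ is the value of $\Phi$ at a minimizer for $K$ bursts, then (15) gives

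$$\Phi_{K+1}\le V_{K+1}-V_K\le\Phi_K. \tag{17}$$

## V. THE NUMBER OF BURSTS UNDER LINEAR LEAKAGE

In this section, $L(x)=\ell x$ with $\ell\ge0$, and $\epsilon>0$. Let $q=bX$ be the power that holds the peak temperature.

### A. Single Energy Arrival

In (3), $b\int x=\int p-x(D)$, so the energy used is $c\int p+\epsilon|O|-(c-1)x(D)$. Since $r(p)\le\lambda_e(cp+\epsilon)$,

$$V_K\le r(p_e)\tau_e,\qquad\text{where }\tau_e=\frac{E+(c-1)X}{cp_e+\epsilon}. \tag{18}$$

Equality requires $p=p_e$ on $O$ and $|O|=\tau_e$.

An aligned optimal policy in case (a) of Theorem 1 attains (18). Indeed, it uses all the energy because $\lambda>0$, and $\gamma(D^-)=\lambda\ell/b$ forces $x(D)=X$ unless $\ell=0$.

If $p_e>q$, define

$$\varphi(\sigma)=\frac1b\log\frac{p_e-qe^{-b\sigma}}{p_e-q},\qquad t_0=\varphi(\infty).$$

After a pause of length $\sigma$ from $X$, power $p_e$ takes time $\varphi(\sigma)$ to return to $X$. The function $\varphi$ is increasing and strictly concave, with $\varphi(0)=0$ and $\varphi'(0)=q/(p_e-q)$. We also put

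$$\Gamma(p)=r'(p)-\frac c\epsilon\big(r(p)-pr'(p)\big),$$

which decreases strictly and vanishes at $p_e$.

**Theorem 3** *For problem (3) with linear leakage and $\epsilon>0$, exactly one of the following holds.*

*1) $V_1=V_2$. Then $V_K=V_1$ for all $K$.*

*2) $p_e>q$ and*

$$0<\tau_e-t_0<\frac{q\,(D-\tau_e)}{p_e-q}. \tag{19}$$

*Then $V_1<V_\infty=r(p_e)\tau_e$. For $K\ge2$, we have $V_K=V_\infty$ if and only if*

$$\tau_e-t_0\le(K-1)\,\varphi\Big(\frac{D-\tau_e}{K-1}\Big). \tag{20}$$

*3) $V_K$ is strictly increasing in $K$. Then, as $K\to\infty$, the restart power $p^*$ converges to some $\bar p\in(q,p_e]$, the length of the first burst converges to some $\bar t<D$, and*

$$K(V_\infty-V_K)\to C=\frac{bq}2\,\Gamma(\bar p)\Big(1-\frac q{\bar p}\Big)(D-\bar t)^2. \tag{21}$$

*Here $C>0$ unless the second inequality in (19) is an equality.*

**Proof:** The claim in 1) follows from concavity and monotonicity in $K$.

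*Case 2).* Suppose $p_e>q$ and $\tau_e>t_0$. An aligned policy with on-power $p_e$ and pause lengths $\sigma_j$ has

$$|O|=\int_0^{x(D)}\frac{dx}{p_e-bx}+\sum_j\int_{y_je^{-b\sigma_j}}^{y_j}\frac{dx}{p_e-bx}\le t_0+\sum_j\varphi(\sigma_j),$$

because each term of the sum increases with $y_j$. By concavity of $\varphi$, equality in (18) therefore requires $K\ge2$ and (20).

Conversely, suppose (19) and (20) hold. Choose $\sigma\le(D-\tau_e)/(K-1)$ with $t_0+(K-1)\varphi(\sigma)=\tau_e$. After a suitable initial silence, heat to $X$ at power $p_e$ and run $K-1$ cycles with pause length $\sigma$. This policy ends at $X$ at time $D$ and attains (18). The right side of (20) increases strictly to the right side of (19), which proves the claims in 2).

*The cases are exhaustive.* Suppose neither 1) nor 3) holds, so that $V_1<V_K=V_{K+1}$ for some $K$. An aligned optimal $K$-burst policy then has a pause and is optimal with a burst to spare. It is therefore in case (a) and attains (18).

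If $p_e\le q$ or $\tau_e\le t_0$, we can merge its bursts into one that ends at $D$. This keeps $x\le X$ and does not lower $x(D)$, so it is feasible, contradicting $V_1<V_K$. Hence $p_e>q$, $\tau_e>t_0$ and (20) hold, and these imply (19). The three cases are clearly disjoint.

*Case 3).* For each $K\ge2$, an aligned optimal policy is in case (b). From $S(\gamma^*)=0$ we get $\lambda=(r(p^*)-p^*r'(p^*))/\epsilon$ and $\Gamma=\Gamma(p^*)>0$. Thus $q\le p^*<p_e$. By (ii), (iii) and (12), the policy starts at time zero, uses all the energy, and ends at $X$. It consists of a warm-up to $X$, then $K-1$ cycles, and possibly some holding time at $X$.

Let a cycle have pause length $\sigma$, ascent time $\tau$, and length $h=\sigma+\tau\le D/(K-1)$. During a cycle $bx=q+O(h)$, and during the ascent $p=p^*+O(h)$ by (12). Equating the rise and the fall of $x$ gives

$$(p^*-q)\tau=q\sigma+O(h^2),\qquad\text{so}\qquad\sigma=(1-q/p^*)h+O(h^2).$$

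At time $t$ after the restart, $U-\gamma^*=\Gamma(e^{bt}-1)$. At time $t$ before it, $\gamma^*-\nu/(bx)=\Gamma(1-e^{-bt})$. Therefore

$$\begin{aligned}\Phi_K&=\Gamma\int_0^\tau(e^{bt}-1)(p-bx)\,dt+\Gamma\int_0^\sigma(1-e^{-bt})\,bx\,dt\\&=\frac{bq}2\,\Gamma(p^*)\Big(1-\frac q{p^*}\Big)h^2+O(h^3).\end{aligned} \tag{22}$$

The total pause time $(K-1)\sigma$ is bounded away from zero. To see this, replace the cycles by holding at $X$ for the same time. The result is a single burst. Its throughput is no smaller, by Jensen's inequality, and it needs $\epsilon(K-1)\sigma+O(1/K)$ more energy. Since $V_1$ is concave, and so continuous, in $E$, a subsequence with $(K-1)\sigma\to0$ would give $V_1=V_\infty$.

It follows that every limit point $\bar p$ of $p^*$ exceeds $q$. Pass to a subsequence with $p^*\to\bar p$. The multipliers converge to a point of $\Lambda$ determined by $\bar p$, at which $P(X)=\bar p$. At this point $f\le0$ and $g(bx)<\gamma^*bx$ on $[0,X]$, so $\Delta>0$ there. Hence, for large $K$, there is no holding time. The warm-up time $\int_0^Xdx/(P(x)-bx)$ converges to some $\bar t$, and $(K-1)h\to D-\bar t>0$. By (15) and (22), the limiting multipliers satisfy $\Phi=0$ and $\Psi_1=V_\infty$.

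We next show that $\bar p$ is unique. On the convex set $\Lambda\cap\{\Phi=0\}$, we have $\Psi_1=\Psi_K$ for all $K$, so $\Psi_1\ge V_\infty$. Suppose there are two different limit points. Their power laws differ for $x$ near $X$. For such $x$, the maximizers in (10) are unique and different, so $U(x)$ at the midpoint of the two multiplier pairs is strictly below its average at the two pairs. This average is positive near $X$, because $U(X)=\lambda\ell/b+\Gamma(\bar p)$ and at most one limit point equals $p_e$. Hence $\Psi_1<V_\infty$ at the midpoint, a contradiction.

Now (22) gives $K^2\Phi_K\to C$, and summing (17) gives (21). If $C=0$, then $\bar p=p_e$. The limiting power law is then $P\equiv p_e$, so $\bar t=t_0$. The on-time tends to $t_0+(q/p_e)(D-t_0)$, and by the energy balance it also tends to $\tau_e$. This is equality in the second inequality of (19). ■

Case 3) does occur with $C>0$. Let $p_e>q$ and $D>t_0$, and choose $E$ so that the second inequality in (19) is an equality. Approaching this value of $E$ from below shows that $V_\infty=r(p_e)\tau_e$, which exceeds $V_1$ because $\tau_e>t_0$. By continuity of $V_1$, we still have $V_1<V_\infty$ for slightly larger $E$, where (19) fails strictly.

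### B. Multiple Energy Arrivals

The loss is at most of order $1/K$ in the general problem as well.

**Theorem 4** *For problem (2) with linear leakage, any arrivals and any $\eta_i\ge0$,*

$$V_K\ge\frac K{K+bD}\,V_\infty.$$

*For $K=1$, the factor cannot be improved for any $b$ and $D$.*

**Proof:** Take a feasible policy with any number of bursts. Put $d=D/K$ and $\rho=1/(1+bd)$, and divide $[0,D]$ into $K$ cells of length $d$. In each cell, concatenate the on-periods at the end of the cell. Then compress them in time by the factor $\rho$ toward that end, keeping the power values. Multiply all intakes by $\rho$. The new policy has at most $K$ bursts and $\rho$ times the throughput.

Transmission is only delayed. Hence the transmit energy and on-time used by any instant are at most $\rho$ times their old values. Let $Q(t)=\int_0^tp+\sum_{s_i\le t}\eta_iA_i$, extend $Q$ and $x$ by zero to $t<0$, and mark new quantities with a tilde. No delay exceeds $d$, so

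$$\rho Q(t-d)\le\tilde Q(t)\le\rho Q(t).$$

From (1), $x(t)=Q(t)-b\int_0^tx$ and $\int_0^tx=\int_0^te^{-b(t-s)}Q(s)\,ds$. Therefore

$$\rho\int_0^{t-d}x\le\int_0^t\tilde x\le\rho\int_0^tx.$$

The right inequality bounds the leakage, so the energy constraints hold. The left inequality gives

$$\tilde x(t)\le\rho\Big(x(t)+b\int_{t-d}^tx\Big)\le X.$$

For sharpness, consider (3) with $\ell=0$. A burst of length $\tau$ has $\int p\le X+q\tau$, and $r(p)\le p$. Thus

$$V_K\le KX+qE/\epsilon. \tag{23}$$

Let $X\to0$, with $E$ chosen to give equality in the second inequality of (19). Then $E=O(X)$ and $V_\infty=r(p_e)\tau_e\sim X(1+bD)\,r(p_e)/p_e$, while $V_1\le X+O(X^2)$. Finally, $r(p_e)/p_e\to1$ as $\epsilon\to0$. ■

## VI. NUMERICAL RESULTS

We evaluate the formulas for problem (3) with $b=\epsilon=1$, $\ell=0$, $X=0.01$, $D=20$ and $E=e/10$. Then $p_e=e-1$, $\tau_e=0.1$ and $t_0\approx0.00584$. Condition (19) holds, so $V_\infty=0.1$.

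The left side of (20) is approximately $0.09416$. The right side is approximately $0.09405$ for $K=46$ and $0.09447$ for $K=47$. Hence 47 bursts are necessary and sufficient to attain $V_\infty$. By (23), $V_2<0.023$, so in this example the restriction to two bursts loses more than three quarters of the throughput.
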